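# A short proof of the slow convergence of steepest descent, Newton's method and cubic regularization on nonconvex problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cartis, Gould and Toint showed that, for every small $\tau>0$, steepest descent with a Goldstein–Armijo linesearch and Newton's method may need $\lfloor\epsilon^{-(2-\tau)}\rfloor$ iterations to bring the gradient norm down to $\epsilon$, and that adaptive cubic regularization may need $\lfloor\epsilon^{-(3/2-\tau)}\rfloor$. We derive all three results from one formula, a sum of rescaled copies of a single smooth step. The proof uses no Hermite interpolation and no extension theorem. As in the original, the objective functions have one variable (two for Newton's method), do not depend on $\epsilon$, and are built for steplengths or regularization weights fixed in advance. They are bounded and infinitely differentiable, with a Lipschitz gradient and, for the two second-order methods, a globally Lipschitz Hessian.

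## 1 Introduction

This note concerns three iterative methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and bounded below but need not be convex. We write $g_k$ and $H_k$ for the gradient and Hessian at the iterate $x_k$, and count the iterations needed to reach $\|g_k\|\le\epsilon$. Each iteration evaluates the problem at a new point, so lower bounds on iterations also bound evaluations.

Steepest descent sets $x_{k+1}=x_k-\alpha_kg_k$. A Goldstein–Armijo linesearch with constants $0<\alpha<\beta<1$ accepts the steplength $\alpha_k$ when

$$\alpha\,\alpha_k\|g_k\|^2\le f(x_k)-f(x_{k+1})\le\beta\,\alpha_k\|g_k\|^2. \tag{1.2}$$

If the gradient is Lipschitz continuous, $O(\epsilon^{-2})$ iterations suffice (Nesterov, 2004).

Newton's method is defined when $H_k$ is positive definite. It moves to the minimizer of

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks. \tag{1.3}$$

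Adaptive regularization with cubics (ARC) instead tries a global minimizer of

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks+\tfrac13\sigma_k\|s\|^3. \tag{1.4}$$

An ARC iteration is *very successful* if the decrease in $f$ exceeds a fixed fraction, less than one, of the decrease in $m_k$. The trial point is then accepted, and the next weight is chosen in $(0,\sigma_k]$. If the Hessian is Lipschitz continuous and the weights stay away from zero, $O(\epsilon^{-3/2})$ iterations suffice (Nesterov and Polyak, 2006; Cartis, Gould and Toint, 2011). For either model, we call a step $s$ *exactly predicted* if

$$f(x_k+s)=m_k(x_k+s). \tag{1.5}$$

Cartis, Gould and Toint (2009) proved that neither exponent can be lowered, and that Newton's method can be as slow as steepest descent. We prove their results in the following form.

**Theorem.** *Let $\tau\in(0,1]$. In each case below there is a bounded function $f\in C^\infty(\mathbb R^n)$ on which, for every $\epsilon\in(0,1)$, the method started at the origin needs at least $\lfloor\epsilon^{-r}\rfloor$ iterations to reach $\|g_k\|\le\epsilon$.*

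*(a) Steepest descent, with $n=1$ and $r=2-\tau$. The constants $0<\alpha<\beta<1$ and steplengths $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,\infty)$ are arbitrary, but are given before $f$. Every step satisfies (1.2), and $f'$ and $f''$ are bounded.*

*(b) Newton's method, with $n=2$ and $r=2-\tau$. Every $H_k$ is positive definite, every step is exactly predicted, and the derivatives of $f$ of each order are bounded on $\mathbb R^2$.*

*(c) ARC, with $n=1$ and $r=\frac32-\tau$. The nonincreasing weights $\sigma_k\ge\underline\sigma>0$ are arbitrary, but are given before $f$. Every step is exactly predicted, and $f'$, $f''$ and $f'''$ are bounded.*

Larger values of $\tau$ give weaker bounds, so they are covered as well.

The original proof joins consecutive iterates by quintic Hermite polynomials. For each example it solves a linear system for the coefficients and then estimates them. Later treatments keep Hermite interpolation (Cartis, Gould and Toint, 2017), or state it as a general theorem whose hypotheses are checked case by case (Cartis, Gould and Toint, 2022, Theorems A.9.1 and A.9.2; Toint, 2024). The short steepest descent example of Gratton, Sim and Toint (2024) also relies on that theorem, and its second derivative is discontinuous.

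Explicit constructions are known when $f$ may depend on $\epsilon$. Chewi, Bubeck and Salim (2022) use piecewise quadratics against first-order methods. Jiang, Marumo, Jiang and Takeda (2026) use a trigonometric "Newton chain", whose gradient and Hessian pattern reappears in Section 3. Lower bounds for much wider classes of algorithms hold in dimension growing with $1/\epsilon$ (Carmon, Duchi, Hinder and Sidford, 2020) or in infinite dimension (Hinder and Jiang, 2026). The 2009 Newton example has a Hessian that is Lipschitz only along the path of iterates. That it can be made globally Lipschitz, as in (b), is due to Cartis, Gould and Toint (2013).

Our purpose is to avoid joining the iterates at all. We place each iterate on its own riser of a staircase, and leave the function constant between risers. The derivatives at different iterates then do not interact. All risers are rescaled copies of one shape, so every derivative bound follows from the chain rule.

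The ingredients are familiar. Sums of rescaled cut-off functions are classical (Whitney, 1934), and Patel and Berahas (2022) assemble counterexamples for gradient descent from building blocks. To our recollection, the 2013 Newton example also cuts off local models, around iterates that stay well separated. The point of the staircase is that it also handles iterates that crowd together, so that one construction serves all three methods.

Section 2 builds the staircase and proves (a), and Section 3 proves (b). Section 4, which is not needed for the theorem, examines the limiting case $\tau=0$. Section 5 proves (c), and Section 6 concludes.

## 2 A slow example for the steepest descent method

In all three cases we shall arrange that

$$\|g_k\|\ge a_k\overset{\rm def}{=}2(k+1)^{-1/r}\qquad\text{for all }k\ge0. \tag{2.1}$$

This suffices: $\|g_k\|\le\epsilon$ then forces $k+1>\epsilon^{-r}$, and hence $k\ge\lfloor\epsilon^{-r}\rfloor$.

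For steepest descent, the assumption to be met is that of Cartis et al. (2009).

**AS.0** $f$ is of class $C^2$ and bounded below, and its gradient is bounded and Lipschitz continuous.

Here is the construction used throughout.

**Lemma (staircase).** *Let $h,\theta\in\mathbb R$. Let $\{b_k\}$ and $\{s_k\}$ be positive sequences with $\sum_ks_k=\infty$ and $s_{k+1}\le\kappa s_k$ for some constant $\kappa$. Put $t_0=0$ and $t_{k+1}=t_k+s_k$. Then there is an $F\in C^\infty(\mathbb R)$ such that, for all $k\ge0$,*

$$F'(t_k)=-b_k,\qquad F''(t_k)=h\,\frac{b_k}{s_k},\qquad F(t_k)-F(t_{k+1})=\theta\,b_ks_k. \tag{2.2}$$

*Moreover, $F$ is bounded if $\sum_kb_ks_k<\infty$. For each $j\ge1$, the derivative $F^{(j)}$ is bounded if the sequence $\{b_k/s_k^{j-1}\}$ is.*

**Proof.** Let $\delta=1/(2+\kappa)$. Fix any $C^\infty$ function $P$ with¹

$$P(t)=0\ \text{ for }t\le-\delta,\qquad P(t)=-t+\tfrac12ht^2\ \text{ near }0,\qquad P(t)=-\theta\ \text{ for }t\ge\delta.$$

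Since $P$ is constant on both tails, $P$ and each of its derivatives are bounded. Define

$$F(t)=\sum_{k\ge0}b_ks_k\,P\!\left(\frac{t-t_k}{s_k}\right). \tag{2.3}$$

The $k$-th term is zero to the left of $I_k=[t_k-\delta s_k,\,t_k+\delta s_k]$ and at $t_k$. It equals $-\theta b_ks_k$ to the right of $I_k$. The intervals $I_k$ are disjoint because $\delta(s_k+s_{k+1})<s_k$, and they move off to $+\infty$. Hence the sum is locally finite, $F$ is $C^\infty$, and

$$F(t_k)=-\theta\sum_{i<k}b_is_i,\qquad |F|\le\sup|P|\,\sum_kb_ks_k .$$

For $j\ge1$, the derivative $F^{(j)}$ vanishes outside the intervals $I_k$, while

$$F^{(j)}(t)=\frac{b_k}{s_k^{j-1}}\,P^{(j)}\!\left(\frac{t-t_k}{s_k}\right)\qquad\text{for }t\in I_k.$$

As $P'(0)=-1$ and $P''(0)=h$, the last two displays give every assertion. $\square$

¹ For instance, let $\chi$ be a $C^\infty$ cut-off equal to $1$ near $0$ and to $0$ for $|t|\ge\delta$, and take $P(t)=(-t+\frac12ht^2)\chi(t)-\theta(1-\chi(t))\mathbf 1_{t>0}$.

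Now let $r=2-\tau\in[1,2)$, so that

$$\sum_ka_k=\infty\qquad\text{and}\qquad\sum_ka_k^2<\infty. \tag{2.4}$$

Let $f$ be the staircase with

$$b_k=a_k,\qquad s_k=\alpha_ka_k,\qquad h=1,\qquad\theta=\tfrac12(\alpha+\beta).$$

By (2.4), the lemma applies with $\kappa=\overline\alpha/\underline\alpha$, and $f$ is bounded. Since $b_k\le a_0$ and $b_k/s_k\le1/\underline\alpha$, both $f'$ and $f''$ are bounded, so AS.0 holds.

If $x_k=t_k$, then (2.2) gives $g_k=-a_k$, and therefore

$$x_{k+1}=x_k-\alpha_kg_k=t_{k+1},\qquad f(x_k)-f(x_{k+1})=\theta\,\alpha_k|g_k|^2 .$$

By induction, the iterates are the points $t_k$, every step satisfies (1.2), and (2.1) holds. This proves (a). In particular, with $\alpha_k=1$, any Goldstein–Armijo linesearch that tries the unit steplength first always accepts it, and the method needs at least $\lfloor\epsilon^{-(2-\tau)}\rfloor$ iterations.

## 3 A slow example for Newton's method

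We keep $r=2-\tau$ and again aim at (2.1). We meet the following assumption, whose Hessian conditions Cartis et al. (2009) impose only along the segments $[x_k,x_{k+1}]$.

**AS.1** $f$ is of class $C^2$ and bounded below, and its Hessian is bounded and Lipschitz continuous on the whole space.

Apply the lemma twice with $s_k=1$, $h=1$ and $\theta=\frac12$, so that $t_k=k$. Let $A$ be the staircase with $b_k=a_k^2$, and let $B$ be the *derivative* of the staircase with $b_k=a_k$. By the lemma and (2.4), $A$, $B$ and each of their derivatives are bounded. The same is then true of

$$f(u,v)=A(u)+B(u)\sin v+\sin^2v, \tag{3.1}$$

which therefore satisfies AS.1.

At the point $x_k=(k,0)^T$, (2.2) gives

$$g_k=\begin{pmatrix}A'(k)\\B(k)\end{pmatrix}=-\begin{pmatrix}a_k^2\\a_k\end{pmatrix},\qquad
H_k=\begin{pmatrix}A''(k)&B'(k)\\B'(k)&2\end{pmatrix}=\begin{pmatrix}a_k^2&a_k\\a_k&2\end{pmatrix}. \tag{3.2}$$

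The matrix $H_k$ has positive diagonal and determinant $a_k^2$, so it is positive definite. Its first column is $-g_k$, so the Newton step is $(1,0)^T$ and leads to $x_{k+1}$. The model (1.3) predicts the decrease $\frac12a_k^2$, which equals the actual decrease $A(k)-A(k+1)$. Finally $\|g_k\|\ge a_k$, which is (2.1). This proves (b).

Up to scaling and the order of the variables, the Newton chain of Jiang et al. (2026) has the data (3.2), with $a_k$ constant over finitely many steps. The lemma lets $a_k$ vary, so that one function serves for every $\epsilon$.

The usual safeguards leave these iterates unchanged. All steps have length one and are exactly predicted. They are therefore also the steps of a trust-region method with exact subproblem solutions, provided that its initial radius is at least one and is not reduced after an exactly predicted step. The decrease in $f$ is half of that predicted by the linear model, so the unit step passes the Goldstein–Armijo test along the Newton direction whenever $\alpha\le\frac12\le\beta$. Both components of $g_k$ also tend monotonically to zero, which is the property that Cartis et al. (2009) invoke for filter methods.

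## 4 Could the examples be slower?

Suppose that $f$ is bounded below and that, for some $c>0$ and all $k$,

$$f(x_k)-f(x_{k+1})\ge c\|g_k\|^2.$$

For steepest descent with (1.2) and $\alpha_k\ge\underline\alpha$, this holds with $c=\alpha\underline\alpha$. For exactly predicted Newton steps with $0\prec H_k\preceq LI$, the decrease is $\frac12g_k^TH_k^{-1}g_k$, so it holds with $c=1/(2L)$. Summing over $k$ gives

$$\sum_k\|g_k\|^2<\infty. \tag{4.1}$$

At most $N\sum_{k\ge M}\|g_k\|^2$ indices $k\in[M,N)$ can satisfy $\|g_k\|\ge(k+1)^{-1/2}$, because each of them contributes at least $1/N$ to the sum. Dividing by $N$ and letting first $N$ and then $M$ tend to infinity shows that these indices have density zero. This recovers an observation of Cartis et al. (2009, Section 4); see also Gratton et al. (2024).

Conversely, the constructions of Sections 2 and 3 use only that $\{a_k\}$ is positive, nonincreasing and satisfies (2.4). Among positive nonincreasing sequences with divergent sum, (4.1) is thus the only obstacle to $\|g_k\|\ge a_k$. For example, $a_k=(k+2)^{-1/2}/\log(k+2)$ is allowed.

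Cartis et al. (2009) also show that Newton's method attains $\tau=0$ if the Hessian may be unbounded. This follows from one more substitution, with data that they suggest at the end of their Section 3. Let $f$ be the staircase with

$$b_k=(k+1)^{-1/2},\qquad s_k=(k+1)^{-1},\qquad h=1,\qquad\theta=\tfrac12 .$$

It is $C^\infty$ and bounded, since $\sum_k s_k=\infty$ and $\sum_k b_ks_k<\infty$. By (2.2), $f''(t_k)=(k+1)^{1/2}>0$, the Newton step from $t_k$ is $s_k$, and the predicted and actual decreases both equal $\frac12b_ks_k$. Hence $|g_k|=(k+1)^{-1/2}$ for all $k$, and $|g_k|\le\epsilon$ first holds when $k+1=\lceil\epsilon^{-2}\rceil$.

## 5 A slow example for ARC

We now seek (2.1) under AS.1 with $r=\frac32-\tau\in[\frac12,\frac32)$. For this range of $r$,

$$\sum_ka_k^{1/2}=\infty\qquad\text{and}\qquad\sum_ka_k^{3/2}<\infty. \tag{5.1}$$

Let $f$ be the staircase with

$$b_k=a_k,\qquad s_k=(a_k/\sigma_k)^{1/2},\qquad h=0,\qquad\theta=\tfrac23 .$$

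By (5.1), the lemma applies with $\kappa=(\sigma_0/\underline\sigma)^{1/2}$, and $f$ is bounded. The sequences $b_k=a_k$, $b_k/s_k=(a_k\sigma_k)^{1/2}$ and $b_k/s_k^2=\sigma_k$ are bounded. Hence so are $f'$, $f''$ and $f'''$, and AS.1 holds.

If $x_k=t_k$, then by (2.2) the model (1.4) is

$$m_k(x_k+s)=f(x_k)-a_ks+\tfrac13\sigma_k|s|^3 .$$

It is strictly convex and its derivative vanishes at $s=s_k$, so the trial point is $t_{k+1}$. Since $\sigma_ks_k^2=a_k$,

$$m_k(x_k+s_k)=f(x_k)-\tfrac23a_ks_k=f(t_{k+1}).$$

The step is exactly predicted, so the iteration is very successful. Thus $x_{k+1}=t_{k+1}$, and the weight $\sigma_{k+1}\le\sigma_k$ is admissible. By induction, $|g_k|=a_k$ for all $k$, and ARC needs at least $\lfloor\epsilon^{-(3/2-\tau)}\rfloor$ iterations. This proves (c) and completes the proof of the theorem.

## 6 Conclusions

The three lower bounds of Cartis, Gould and Toint (2009) all come from formula (2.3), with the following choices.

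| Method | $b_k$ | $s_k$ | $h$ | $\theta$ |
|---|---|---|---|---|
| Steepest descent | $a_k$ | $\alpha_ka_k$ | $1$ | $(\alpha+\beta)/2$ |
| Newton, through (3.1) | $a_k^2$ and $a_k$ | $1$ | $1$ | $1/2$ |
| ARC | $a_k$ | $(a_k/\sigma_k)^{1/2}$ | $0$ | $2/3$ |

The argument needs no interpolation coefficients, no compatibility estimates between consecutive gradients, no estimate along the Newton path and no separate extension to the negative axis.

The staircase also shows where the exponents come from. A riser with slope $\epsilon$ and bounded derivative of order $p+1$ can have width of order $\epsilon^{1/p}$. It then uses up a height of order $\epsilon^{(p+1)/p}$, so a bounded function has room for about $\epsilon^{-(p+1)/p}$ of them. The cases $p=1$ and $p=2$ give the exponents $2$ and $\frac32$.

Like the original examples, ours concern specific methods and are not lower bounds for arbitrary algorithms. The staircases have stationary points between consecutive iterates, which the methods step over, and we make no claim about exact linesearches.
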